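\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tp}{^{\top}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\lozenge$\par\medskip}

\begin{document}

\title{For which designs does one more observation\\ improve Ordinary Least Squares\\ when the error variances decrease?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule

\begin{abstract}
A sample mean gains in precision from a new observation that is at least as precise as the earlier ones, but an Ordinary Least Squares (OLS) estimator may lose. Kozek and Jersky showed that the intercept and slope of a straight line do not lose if the error variances decrease and the design points are non-negative and increase. We treat an arbitrary design matrix of full rank and an arbitrary linear function of the parameters. This Variance Reduction Property (VRP) holds for all numbers of replicates if and only if certain ratios of determinants have one sign and are monotone. In that case we give a sharp lower bound for the reduction. The criterion is met by every coefficient of a totally non-negative design. In polynomial regression of any degree with non-negative increasing design points, every entry of the covariance matrix decreases in absolute value. We also determine all linear functions of a polynomial that have the VRP for the increasing designs in an interval, and show that the ordering of the design points is necessary.\\
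{\em AMS (2020) subject classification.} Primary 62J05; secondary 62K99, 15A45, 15B48.
\end{abstract}

\hrule

\section{Introduction}\label{intro}

Let uncorrelated measurements arrive one at a time, each at least as precise as the one before. If they all measure the same quantity, the variance of their average falls at every step. If they follow a regression model, the variance of an Ordinary Least Squares (OLS) estimator may rise instead. Optimal weighting would prevent this, but it needs the ratios of the error variances, and sometimes only their order is known. It is then of interest to know for which designs the order alone guarantees the Variance Reduction Property (VRP).

The question was raised by \citet{KJ}. For a general design they gave a sufficient condition in the form of inequalities involving the inverses of two information matrices. They verified these inequalities for the intercept and slope of a straight line with non-negative increasing design points, which is their main theorem, and for a straight line observed alternately at two points. We know of no later extension to curves with more parameters. The fact that more data can harm least squares under heteroscedasticity is also discussed by \citet{MX}, as a failure of self-efficiency. \citet{BZL} use the order of the variances for a different comparison, between OLS and weighted least squares on the same data.

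The class of increasing designs is closed under repeating observations. We therefore ask when the VRP holds however many times each design point is observed, and we answer this completely, for every design matrix of full rank and every linear function $c\tp\beta$ (Theorem \ref{char}). Expand $c$ and the new design vector in a basis chosen from the old design vectors. The criterion is that, after a possible change of the sign of $c$, the ratios of their coordinates are non-negative and non-increasing in every such basis. Under this criterion we obtain a sharp lower bound for the reduction of variances and covariances (Theorem \ref{bound}). It shows that the new observation may have more than twice the variance of its predecessor. The criterion follows from a sign condition on minors, and for vectors in general position it is equivalent to one (Theorem \ref{minors}). In this way the VRP is obtained for all coefficients of polynomial, exponential and B-spline regressions (Corollary \ref{tn}).

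For polynomials of any degree we show that the whole covariance matrix decreases entrywise in absolute value (Theorem \ref{poly}). The main theorem of \citet{KJ} is the case of degree one, diagonal entries and a new variance not exceeding the previous one. Two converse results identify the linear functions (Theorem \ref{functionals}) and the orders of observation (Theorem \ref{order}) for which such a result can hold.

Section \ref{general} states the results and Section \ref{proofs} proves them. Section \ref{examples} illustrates the criterion and its limits. Appendix \ref{app} contains the updating computation and the inequality for orthogonal subspaces on which the sufficiency of the criterion rests. The induction proving that inequality is modelled on an argument of \citet{FM}, and it uses the elementary vectors of \citet{Ro}.

\section{Variance reduction in general linear models}\label{general}

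Let
\begin{equation}\label{model}
Y_j=x_j\tp\beta+\epsilon_j,\qquad j=1,\ldots,n+1,
\end{equation}
where $x_j,\beta\in\RR^k$, $k\ge2$, and the errors are uncorrelated, with mean zero and variances $\sigma_j^2$. The matrix $A_0$ with rows $x_1\tp,\ldots,x_n\tp$ is always assumed to have rank $k$. We write $a=x_{n+1}$, assume $a\ne0$, and let $A_1$ be $A_0$ with the row $a\tp$ appended. The OLS estimators based on $n$ and on $n+1$ observations are $\hat\beta_0$ and $\hat\beta_1$, and their covariance matrices are $V_0$ and $V_1$. A vector $c\in\RR^k$ \emph{has the VRP} for the design $A_1$ if
\begin{equation}\label{vrp}
c\tp V_1c\le c\tp V_0c\quad\text{whenever}\quad \sigma_1\ge\cdots\ge\sigma_{n+1}\ge0 .
\end{equation}
By continuity it makes no difference whether zero variances are admitted. \citet{KJ} consider the unit vectors $c=e_1,\ldots,e_k$.

Put $G=A_0\tp A_0$ and
\begin{align}
d&=a\tp G^{-1}a, & b(c)&=a\tp G^{-1}c,\label{db}\\
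g&=A_0G^{-1}a, & p(c)&=A_0G^{-1}\Bigl(c-\frac{b(c)}{d}\,a\Bigr).\label{gp}
\end{align}
The vectors $g,p(c)\in\RR^n$ are orthogonal, and $\sum_jg_j^2=d>0$. We also put
\begin{equation}\label{Gamma}
\Gamma_m(c)=\sum_{j=1}^m g_j\,p_j(c),\qquad
\bar\sigma^2=\frac1d\sum_{j=1}^n g_j^2\sigma_j^2,\qquad
\kappa=\frac{(2+d)\bar\sigma^2-\sigma_{n+1}^2}{(1+d)^2}.
\end{equation}
Thus $\bar\sigma^2$ is a weighted mean of $\sigma_1^2,\ldots,\sigma_n^2$. The following decomposition is a rearrangement of the one in \citet{KJ}, combined with the summation by parts that they also use.

\begin{proposition}\label{decomp}
For all $c,\tilde c\in\RR^k$ and all error variances,
\begin{multline}\label{dec}
c\tp(V_0-V_1)\tilde c=\kappa\, b(c)b(\tilde c)\\
+\frac1{1+d}\sum_{m=1}^{n-1}\left(\sigma_m^2-\sigma_{m+1}^2\right)\bigl(b(c)\Gamma_m(\tilde c)+b(\tilde c)\Gamma_m(c)\bigr).
\end{multline}
\end{proposition}

The difficulty lies in the signs of the partial sums $\Gamma_m(c)$, whose terms are in general of both signs.

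A \emph{replication} of $A_1$ is a design consisting of $\mu_1$ copies of $x_1$, then $\mu_2$ copies of $x_2$, and so on up to $\mu_{n+1}$ copies of $a$, where the $\mu_j$ are positive integers. The last copy of $a$ is the new observation. We say that $c$ has the \emph{stable VRP} if it has the VRP for every replication of $A_1$, including $A_1$ itself. If a class of designs is closed under replication, then the VRP throughout the class is the same as the stable VRP throughout the class.

Call $S\subset\{1,\ldots,n\}$ a \emph{basis} if the vectors $x_j$, $j\in S$, form a basis of $\RR^k$. For a basis $S$ write
\begin{equation}\label{ratios}
a=\sum_{j\in S}a_j^Sx_j,\qquad c=\sum_{j\in S}c_j^Sx_j,\qquad \rho_j^S=\frac{c_j^S}{a_j^S},
\end{equation}
where the \emph{ratio} $\rho_j^S$ is defined only for those $j\in S$ with $a_j^S\neq0$. Let $\KK$ be the set of all $c$ such that
\begin{equation}\label{cone}
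\text{for every basis $S$, the ratios $\rho_j^S$ are non-negative and non-increasing in $j$.}
\end{equation}
This is a polyhedral convex cone containing $a$. Our main result is the following.

\begin{theorem}\label{char}
A vector $c$ has the stable VRP if and only if $c\in\KK$ or $-c\in\KK$.
\end{theorem}

On $\KK$ the reduction can be bounded from below, and it extends to covariances.

\begin{theorem}\label{bound}
Let $c,\tilde c\in\KK$, let $\sigma_1\ge\cdots\ge\sigma_n$, and let $\sigma_{n+1}$ be arbitrary. Then $b(c)\ge0$, $b(\tilde c)\ge0$ and
\begin{equation}\label{lower}
c\tp(V_0-V_1)\tilde c\ \ge\ \frac{(2+d)\bar\sigma^2-\sigma_{n+1}^2}{(1+d)^2}\;b(c)\,b(\tilde c).
\end{equation}
Equality holds if $\sigma_1=\cdots=\sigma_n$, and also if $c=\tilde c=a$.
\end{theorem}

The equality for $\sigma_1=\cdots=\sigma_n$ is equivalent to a formula of \citet{KJ}. By Theorem \ref{bound}, the assumption on the variances in \eqref{vrp} can be relaxed on $\KK$ to
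\begin{equation}\label{varcond}
\sigma_1\ge\cdots\ge\sigma_n,\qquad \sigma_{n+1}^2\le(2+d)\,\bar\sigma^2 .
\end{equation}
Here $\bar\sigma^2\ge\sigma_n^2$. The case $c=\tilde c=a$ shows that this bound on $\sigma_{n+1}^2$ is exact for every design.

Membership of $\KK$ can often be read off from signs of determinants. In a minor, the rows and columns are always taken in their natural order.

\begin{theorem}\label{minors}
Let $M$ be the matrix with rows $x_1\tp,\ldots,x_n\tp,a\tp,c\tp$.
\begin{enumerate}
\item If no two $k\times k$ minors of $M$ have opposite signs, then $c\in\KK$.
\item Suppose that no $k\times k$ minor of $M$ vanishes. Then $c$ has the stable VRP if and only if the rows of $M$ can be multiplied by factors $\pm1$ so that all these minors have the same sign.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{tn}
If all minors of $A_1$ of orders $k-1$ and $k$ are non-negative, then $e_1,\ldots,e_k$ have the stable VRP, and under \eqref{varcond}
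\[
(-1)^{i+l}\bigl(V_0(i,l)-V_1(i,l)\bigr)\ge0,\qquad i,l=1,\ldots,k .
\]
\end{corollary}

\begin{remark}\rm
All minors of the matrix $[f_i(h_j)]$ are non-negative for $h_1\le\cdots\le h_{n+1}$ in the following classical cases, where $\gamma_1<\cdots<\gamma_k$: exponentials $f_i(h)=\exp(\gamma_ih)$; powers $f_i(h)=h^{\gamma_i}$ on $h>0$; and consecutive B-splines of a given order with given knots. See \citet{Ka} and \citet{dB}. Corollary \ref{tn} applies to each of these models once $A_0$ has full rank.
\end{remark}

\begin{remark}\rm
The cone $\KK$ does not change when $x_1,\ldots,x_{n+1}$ are multiplied by positive numbers. Hence, on $\KK$, variances are also reduced for least squares with any fixed positive weights $w_j$, provided that $w_j\sigma_j^2$ is non-increasing.
\end{remark}

We turn to polynomial regression of degree $k-1$, where
\begin{equation}\label{polymodel}
x_j=x(h_j),\qquad x(h)=(1,h,\ldots,h^{k-1})\tp .
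\end{equation}
The rank assumption now says that $h_1,\ldots,h_n$ include $k$ distinct values.

\begin{theorem}\label{poly}
In model \eqref{polymodel} let $0\le h_1\le\cdots\le h_{n+1}$ and let \eqref{varcond} hold. Then
\begin{equation}\label{entrywise}
|V_1(i,l)|\le|V_0(i,l)|,\qquad i,l=1,\ldots,k .
\end{equation}
All these inequalities are strict if $h_{n+1}>h_n$ and $\sigma_{n+1}^2<(2+d)\bar\sigma^2$.
\end{theorem}

For a polynomial $f(h)=x(h)\tp\beta$ put $\ell_c(f)=c\tp\beta$.

\begin{theorem}\label{functionals}
Let $\alpha<\omega$ be real. In model \eqref{polymodel}, $c$ has the VRP for all $n$ and all designs $\alpha\le h_1\le\cdots\le h_{n+1}\le\omega$ if and only if the $k$ numbers
\begin{equation}\label{vertices}
\ell_c\bigl((h-\alpha)^i(h-\omega)^{k-1-i}\bigr),\qquad i=0,\ldots,k-1,
\end{equation}
are all non-negative or all non-positive. For $\ell_c(f)=f^{(r)}(z)$ with $0\le r\le k-2$, this is the case if and only if $z\notin(\alpha,\omega)$.
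\end{theorem}

The last theorem allows the design points to come in any order. It concerns the leading coefficient, which for $k=2$ is the slope.

\begin{theorem}\label{order}
In model \eqref{polymodel} let $h_1,\ldots,h_{n+1}$ be real numbers taking more than $k$ distinct values. Then $e_k$ has the stable VRP if and only if the non-zero terms of the sequence $h_{n+1}-h_j$, $j=1,\ldots,n$, have one sign and are non-increasing in absolute value.
\end{theorem}

Designs with exactly $k$ distinct values are covered by Example \ref{exsat}.

\section{Variance reduction and the cone $\KK$}\label{proofs}

We first express the ratios through determinants. Next we show that $b$ and $\Gamma_m$ are non-negative on $\KK$, which gives Theorem \ref{bound}. Theorem \ref{char} then follows from a cycle of four conditions, and the remaining theorems are deduced from these two.

\subsection{The ratios as determinants}

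For $T\subset\{1,\ldots,n\}$, let $[T,\ldots]$ be the $k\times k$ determinant whose rows are the $x_j$, $j\in T$, in increasing order of $j$, followed by the vectors listed after $T$. Thus $[T]$, $[T,a]$ and $[T,a,c]$ are used for $|T|=k$, $k-1$ and $k-2$, respectively. We write $T+j$ and $T-j$ for adding and removing an index.

\begin{lemma}\label{dets}
Let $S$ be a basis and $j\in S$. The ratio $\rho_j^S$ is defined if and only if $[S-j,a]\ne0$, and then
\begin{equation}\label{cramer}
\rho_j^S=\frac{[S-j,c]}{[S-j,a]}.
\end{equation}
Every quotient $[T,c]/[T,a]$ with $[T,a]\neq0$ arises in this way. If $i<j$ and both $\rho_i^S$ and $\rho_j^S$ are defined, then
\begin{equation}\label{plucker}
\rho_i^S-\rho_j^S=\frac{[S]\,[S-i-j,a,c]}{[S-i,a]\,[S-j,a]}.
\end{equation}
Finally,
\begin{equation}\label{binet}
b(c)\det G=\sum_{|T|=k-1}[T,a]\,[T,c].
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{dets}}
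The first assertion is Cramer's rule. If $[T,a]\ne0$, the vectors indexed by $T$ are independent, so $T$ extends to a basis. This gives the second assertion.

Let $U=S-i-j$. The alternating form $(y,z)\mapsto[U,y,z]$ factors through a two-dimensional space, and so it satisfies the Pl\"ucker identity
\[
[U,x_i,a]\,[U,x_j,c]-[U,x_i,c]\,[U,x_j,a]=[U,x_i,x_j]\,[U,a,c].
\]
Since $i<j$, moving $x_i$ and $x_j$ to their natural positions multiplies the three products by the same sign. Division by $[S-i,a][S-j,a]$ then gives \eqref{plucker}.

For \eqref{binet}, note that $\det(G+ac\tp)=(1+b(c))\det G$. By the Cauchy--Binet formula the same determinant equals $\sum_{|T|=k}[T]^2+\sum_{|T|=k-1}[T,a][T,c]$, and the first sum is $\det G$.
\end{proofof}

\subsection{The signs of $b$ and $\Gamma_m$}

We need some terminology. Let $E$ be a finite set, split into disjoint and possibly empty parts $E_+$ and $E_-$, and let $L$ be a subspace of $\RR^E$ with the standard inner product. A non-zero $v\in L$ is \emph{elementary} in $L$ if every vector of $L$ whose support is contained in that of $v$ is a multiple of $v$. We call $(v,u)$ a \emph{separated pair} if $v$ is elementary in $L$, $u$ is elementary in $L^\perp$, and the products $u_jv_j$ are non-negative on $E_+$, non-positive on $E_-$ and not all zero. The next lemma is proved in Appendix \ref{app}.

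\begin{lemma}\label{key}
Let $y\in L$ and $z\in L^\perp$. If $\langle y,v\rangle\langle z,u\rangle\ge0$ for every separated pair $(v,u)$, then
\[
\sum_{j\in E_+}y_jz_j\ge0 .
\]
\end{lemma}

It allows the sign of $\Gamma_m$ to be tested in one basis at a time.

\begin{proposition}\label{signs}
If $c\in\KK$, then $b(c)\ge0$ and $\Gamma_m(c)\ge0$ for $m=1,\ldots,n$.
\end{proposition}

\begin{proofof}{Proposition \ref{signs}}
By Lemma \ref{dets}, every term in \eqref{binet} is non-negative, so $b(c)\ge0$.

Take $E=\{1,\ldots,n\}$, $E_+=\{1,\ldots,m\}$ and
\[
L=\{A_0\theta:\ a\tp\theta=0\},\qquad\text{so that}\qquad L^\perp=\{u:\ A_0\tp u\in\RR a\}.
\]
By \eqref{db} and \eqref{gp}, $p(c)\in L$ and $g\in L^\perp$. Let $(v,u)$ be a separated pair, with $v=A_0\theta$, $a\tp\theta=0$ and $A_0\tp u=\lambda a$. Then
\[
\langle p(c),v\rangle=c\tp\theta,\qquad\langle g,u\rangle=\lambda d .
\]
By Lemma \ref{key} it suffices to prove $\lambda\,c\tp\theta\ge0$. We may suppose that $\lambda\ne0$ and, replacing $(v,u)$ by $(\lambda v,u/\lambda)$, that $\lambda=1$. Let $I=\{j:u_j\ne0\}$ and $Z=\{j:v_j=0\}$. Thus $a=\sum_{j\in I}u_jx_j$.

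The vectors $x_j$, $j\in I$, are independent. Indeed, a vector $u'$ supported in $I$ with $A_0\tp u'=0$ lies in $L^\perp$ and hence is a multiple of $u$. As $A_0\tp u=a\ne0$, it is zero.

The vectors $x_j$, $j\in I\cup Z$, span $\RR^k$. To see this, let $\theta'$ be orthogonal to all of them. Then $a\tp\theta'=0$, so $A_0\theta'\in L$. This vector vanishes on $Z$ and hence is a multiple of $v$. It also vanishes on $I$, whereas $v$ does not. So $A_0\theta'=0$ and $\theta'=0$.

Consequently there is a basis $S$ with $I\subset S\subset I\cup Z$. In this basis $a_j^S=u_j$, so the ratios are defined exactly for $j\in I$. By \eqref{cone} there is a number $\rho^*$ such that $\rho_j^S\ge\rho^*$ on $I\cap E_+$ and $\rho_j^S\le\rho^*$ on $I\cap E_-$. Since $v$ vanishes on $S\setminus I$ and $\sum_{j\in I}u_jv_j=0$,
\[
c\tp\theta=\sum_{j\in S}c_j^Sv_j=\sum_{j\in I}\rho_j^Su_jv_j=\sum_{j\in I}(\rho_j^S-\rho^*)\,u_jv_j .
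\]
Every term of the last sum is non-negative.
\end{proofof}

\begin{proofof}{Theorem \ref{bound}}
By Proposition \ref{signs}, $b(c)$, $b(\tilde c)$ and all terms of the sum in \eqref{dec} are non-negative. The sum vanishes if $\sigma_1=\cdots=\sigma_n$. It also vanishes if $c=\tilde c=a$, because $p(a)=0$.
\end{proofof}

\subsection{Necessary and sufficient conditions for the stable VRP}

Fix $c$. For $\mu\in(0,\infty)^n$, a superscript $\mu$ will indicate that a quantity is computed with $\sqrt{\mu_j}\,x_j$ in place of $x_j$, $j\le n$, while $a$ and $c$ are unchanged. In particular $G^\mu=\sum_{j\le n}\mu_jx_jx_j\tp$. Put
\[
R(\mu)=\frac{b^\mu}{d^\mu}=\frac{a\tp(G^\mu)^{-1}c}{a\tp(G^\mu)^{-1}a}.
\]
This rational function is also continuous at every $\mu\in[0,\infty)^n$ for which $G^\mu$ is non-singular. Let $\mu(m,t)$ be $\mu$ with its first $m$ coordinates multiplied by $t$, and let $H=\sum_{j\le m}\mu_jx_jx_j\tp$. Differentiating the inverse matrix gives
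\begin{equation}\label{deriv}
\frac{\partial}{\partial t}R(\mu(m,t))\Big|_{t=1}
=-\frac{a\tp(G^\mu)^{-1}H(G^\mu)^{-1}\bigl(c-R(\mu)a\bigr)}{d^\mu}
=-\frac{\Gamma_m^\mu}{d^\mu}.
\end{equation}
Consider the following statements.
\begin{description}
\item[C1] The vector $c$ has the stable VRP.
\item[C2] $b^\mu\,\Gamma_m^\mu\ge0$ for all $\mu\in(0,\infty)^n$ and $m\le n$.
\item[C3] After replacing $c$ by $-c$ if necessary, $b^\mu\ge0$ and $\Gamma_m^\mu\ge0$ for all $\mu\in(0,\infty)^n$ and $m\le n$.
\item[C4] $c\in\KK$ or $-c\in\KK$.
\end{description}

\begin{proofof}{Theorem \ref{char}}
We show that {\bf C1}--{\bf C4} are equivalent.

\emph{{\bf C1} implies {\bf C2}.} First let $\mu$ have integer coordinates. Observe $x_j$ exactly $\mu_j$ times for $j=1,\ldots,n$, and then observe $a$ exactly $s\ge0$ times. Give variance 1 to the first $\mu_1+\cdots+\mu_m$ observations and variance 0 to the others. By the updating formula \eqref{update} of Appendix \ref{app}, the OLS estimator of $c\tp\beta$ has variance
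\[
Q(s)=\sum_{j\le m}\bigl(p_j^\mu+\tau_s\,b^\mu g_j^\mu\bigr)^2,\qquad \tau_s=\frac1{d^\mu(1+sd^\mu)} .
\]
By {\bf C1}, $Q(s)$ is non-increasing in $s$, so it is not smaller than its limit $\sum_{j\le m}(p_j^\mu)^2$. Therefore
\[
2b^\mu\,\Gamma_m^\mu+\tau_s\,(b^\mu)^2\sum_{j\le m}(g_j^\mu)^2\ge0 .
\]
Letting $s\to\infty$ we get $b^\mu\Gamma_m^\mu\ge0$. This product is homogeneous and continuous in $\mu$, so the inequality extends to rational and then to all positive $\mu$.

\emph{{\bf C2} implies {\bf C3}.} By {\bf C2} and \eqref{deriv}, $R(\mu(m,t))^2$ is non-increasing in $t$ for all $\mu$ and $m$. Suppose that $R(\nu)=0$ for some $\nu\in(0,\infty)^n$. Every $\mu$ with
\[
\mu_1/\nu_1>\cdots>\mu_n/\nu_n>1
\]
is obtained from $\nu$ by successively multiplying initial segments by factors greater than 1. So $R$ vanishes on a non-empty open set and, being rational, vanishes identically. Then $b^\mu=0$ and, by \eqref{deriv}, $\Gamma_m^\mu=0$ for all $\mu$ and $m$. If instead $R$ has no zero in $(0,\infty)^n$, then $b^\mu$ has a constant strict sign there, and {\bf C3} follows from {\bf C2}.

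\emph{{\bf C3} implies {\bf C4}.} With the sign of $c$ chosen as in {\bf C3}, we get from \eqref{deriv} that
\begin{equation}\label{Rineq}
R(\mu)\ge0,\qquad R(\mu(m,2))\le R(\mu).
\end{equation}
By continuity, \eqref{Rineq} remains true when $\mu$ is positive on a basis $S$ and zero elsewhere. For such $\mu$,
\[
R(\mu)=\frac{\sum_{j\in S}a_j^Sc_j^S/\mu_j}{\sum_{j\in S}(a_j^S)^2/\mu_j}
=\frac{\sum_j\lambda_j\rho_j^S}{\sum_j\lambda_j},\qquad\lambda_j=\frac{(a_j^S)^2}{\mu_j},
\]
where the last two sums run over the $j\in S$ with $a_j^S\ne0$. The $\lambda_j$ are arbitrary positive numbers. Letting all but one of them tend to zero, we obtain $\rho_j^S\ge0$. For $i<j$ take $\lambda_i=\lambda_j=1$ and $m=i$, and let the others tend to zero. This gives $(\rho_i^S+2\rho_j^S)/3\le(\rho_i^S+\rho_j^S)/2$, that is, $\rho_j^S\le\rho_i^S$.

\emph{{\bf C4} implies {\bf C1}.} We may take $c\in\KK$. Consider a replication of $A_1$ and a basis among its old rows. If the basis contains no copy of $a$, its ratios are those of a basis of $A_0$, in the same order. If it contains a copy of $a$, only one ratio is defined. That ratio has the form $[T,c]/[T,a]$ and is non-negative by Lemma \ref{dets}. So $c$ satisfies \eqref{cone} for the replication too. Non-increasing variances give $\kappa\ge0$, and Theorem \ref{bound} yields the VRP.
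\end{proofof}

\subsection{Proofs of Theorems \ref{minors}--\ref{order}}

\begin{proofof}{Theorem \ref{minors}}
All determinants in \eqref{cramer} and \eqref{plucker} are $k\times k$ minors of $M$. This proves part 1.

A change of the sign of one of $x_1,\ldots,x_n$ leaves the ratios unchanged, and a change of the sign of $a$ or $c$ multiplies all of them by $-1$. So the sufficiency in part 2 follows from part 1 and Theorem \ref{char}.

For the necessity we may assume $c\in\KK$, by Theorem \ref{char}. Every $k$-element set is now a basis, and all ratios are defined. Let $F(T)$ be the sign of $[T,a,c]$, $[T,a]$ or $[T]$, according as $|T|=k-2$, $k-1$ or $k$. By \eqref{cramer}, $[T,c]$ also has the sign $F(T)$ when $|T|=k-1$. By \eqref{plucker},
\begin{equation}\label{square}
F(U)F(U+j)=F(U+i)F(U+i+j)
\end{equation}
whenever $|U|=k-2$ and $i,j\notin U$ are distinct.

Fix $j$, and consider the sets $T\not\ni j$ of size $k-2$ or $k-1$. Any two of them are joined within this family by a sequence of additions and removals of single indices. So \eqref{square} shows that $\eta_j=F(T)F(T+j)$ does not depend on $T$. It follows that $F(T)\prod_{j\in T}\eta_j$ is unchanged when an index is added to $T$, and hence it is the same for all $T$ of size $k-2$, $k-1$ or $k$. These numbers are the signs of the $k\times k$ minors of $M$ after each $x_j$, $j\le n$, is replaced by $\eta_jx_j$.
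\end{proofof}

\begin{proofof}{Corollary \ref{tn}}
Let $c=(-1)^{k-i}e_i$. Expansion along the last row shows that a $k\times k$ minor of $M$ containing $c$ equals a minor of $A_1$ of order $k-1$ which omits column $i$. Hence $c\in\KK$ by Theorem \ref{minors}. Now apply Theorems \ref{char} and \ref{bound}, the latter with $\tilde c=(-1)^{k-l}e_l$.
\end{proofof}

In the polynomial model put
\[
\Phi_c(t_1,\ldots,t_{k-1})=\ell_c\bigl((h-t_1)\cdots(h-t_{k-1})\bigr).
\]
Then
\begin{equation}\label{vander}
\det\bigl[x(t_1),\ldots,x(t_{k-1}),c\bigr]=\Phi_c(t_1,\ldots,t_{k-1})\prod_{i<j}(t_j-t_i).
\end{equation}
Indeed, both sides are linear in $c$, and for $c=x(z)$ this is the Vandermonde formula. For a non-decreasing design the $k\times k$ minors of $A_1$ are non-negative Vandermonde determinants. So \eqref{vander} and Theorem \ref{minors} give, for any interval $D$,
\begin{equation}\label{suff}
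\Phi_c\ge0\ \text{on } D^{k-1}\quad\Longrightarrow\quad c\in\KK\ \text{for every non-decreasing design in } D .
\end{equation}
Below, $\EE_r$ is the elementary symmetric polynomial of degree $r$ in $k-1$ variables, with $\EE_0=1$.

\begin{proofof}{Theorem \ref{poly}}
Let $c=(-1)^{k-i}e_i$ and $\tilde c=(-1)^{k-l}e_l$. Then $\Phi_c=\EE_{k-i}$ and $\Phi_{\tilde c}=\EE_{k-l}$ are non-negative on $[0,\infty)^{k-1}$. By \eqref{suff} and Theorem \ref{bound},
\begin{equation}\label{step}
c\tp V_1\tilde c\le c\tp V_0\tilde c .
\end{equation}
To obtain \eqref{entrywise} it remains to show that $c\tp V_1\tilde c\ge0$. By \eqref{weights} of Appendix \ref{app}, $Y_{n+1}$ contributes $\sigma_{n+1}^2b(c)b(\tilde c)/(1+d)^2\ge0$ to this covariance, so we may assume $\sigma_{n+1}=0$. Continue the design with $N$ observations of variance zero at each of the points $h_{n+1}+1,\ldots,h_{n+1}+k$ in turn. Let $G_N$ be the sum of $x_jx_j\tp$ over the extended design. Applying \eqref{step} to each added observation, we get
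\[
c\tp V_1\tilde c\ \ge\ c\tp G_N^{-1}\Bigl(\sum_{j=1}^n\sigma_j^2x_jx_j\tp\Bigr)G_N^{-1}\tilde c .
\]
The right-hand side tends to zero as $N\to\infty$, because $G_N^{-1}\to0$.

If $h_{n+1}>h_n$, let $T$ index $k-1$ distinct positive values among $h_1,\ldots,h_n$. Then $[T,a]$, $[T,c]$ and $[T,\tilde c]$ are positive. Since no term of \eqref{binet} is negative, $b(c)$ and $b(\tilde c)$ are positive. By \eqref{lower}, inequality \eqref{step} is then strict whenever $\kappa>0$.
\end{proofof}

\begin{proofof}{Theorem \ref{functionals}}
The function $\Phi_c$ is affine in each variable, and its values at the vertices of $[\alpha,\omega]^{k-1}$ are the numbers \eqref{vertices}. So the stated condition holds if and only if $\Phi_c$ does not take both signs on this cube. Sufficiency now follows from \eqref{suff} and Theorem \ref{char}.

Suppose that $\Phi_c(t)>0>\Phi_c(t')$ at two points of the cube. By continuity we may assume that each of $t,t'$ has distinct coordinates, all smaller than $\omega$. As $\Phi_c$ is symmetric, their sets of coordinates differ, and so the union of these sets has at least $k$ elements. Let $h_1<\cdots<h_n$ be this union, and let $h_{n+1}=\omega$. By Lemma \ref{dets} and \eqref{vander}, the numbers
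\[
\frac{\Phi_c(t)}{\prod_i(\omega-t_i)}>0\qquad\text{and}\qquad\frac{\Phi_c(t')}{\prod_i(\omega-t_i')}<0
\]
both occur as ratios. Thus neither $c$ nor $-c$ lies in $\KK$. By Theorem \ref{char} the VRP fails for some replication, and this is again a non-decreasing design in $[\alpha,\omega]$.

For $\ell_c(f)=f^{(r)}(z)$ we have $\Phi_c(t)=r!\,\EE_{k-1-r}(z-t_1,\ldots,z-t_{k-1})$. This does not change sign on the cube if $z\notin(\alpha,\omega)$. If $z\in(\alpha,\omega)$, set $r$ of the $t_i$ equal to $z$. What remains is $r!$ times the product of the other $k-1-r\ge1$ differences $z-t_i$, which takes both signs.
\end{proofof}

\begin{proofof}{Theorem \ref{order}}
Put $\delta_j=h_{n+1}-h_j$ and $J=\{j\le n:\delta_j\ne0\}$. For $c=e_k$ we have $\Phi_c=1$. By \eqref{cramer} and \eqref{vander},
\[
\rho_j^S=\Bigl(\prod_{i\in S-j}\delta_i\Bigr)^{-1},
\]
and this ratio is defined exactly when the product is non-zero. If $S\subset J$, then $\rho_j^S=\delta_j/\prod_{i\in S}\delta_i$ for all $j\in S$.

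Suppose that $e_k$ or $-e_k$ lies in $\KK$. The $h_j$, $j\in J$, take at least $k$ distinct values. Hence any two indices $i<j$ in $J$ with $h_i\ne h_j$ belong to a basis $S\subset J$. By \eqref{cone}, $\delta_i$ and $\delta_j$ have the same sign and $|\delta_i|\ge|\delta_j|$. For $h_i=h_j$ this is trivial.

Conversely, let the $\delta_j$, $j\in J$, have a common sign $\eta$ and non-increasing absolute values. Then all ratios have the sign $\eta^{k-1}$. If $S\subset J$, their absolute values are non-increasing. If $S\not\subset J$, only one ratio is defined. So $\eta^{k-1}e_k\in\KK$. Theorem \ref{char} completes the proof.
\end{proofof}

\section{Examples and counterexamples}\label{examples}

\begin{example}\label{exquad}\rm
\emph{The new observation may be much less precise than the old ones.} Fit a parabola at $h=0,1,2$ and add $h_4=3$. There is a single basis, in which $a$ has the coordinates $g=(1,-3,3)$. So $d=19$. The ratios for $e_1$, $-e_2$ and $e_3$ are
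\[
(1,0,0),\qquad\left(\tfrac32,\tfrac23,\tfrac16\right),\qquad\left(\tfrac12,\tfrac13,\tfrac16\right),
\]
in agreement with \eqref{cone}. If $\sigma_1\ge\sigma_2\ge\sigma_3$, no entry of the covariance matrix grows in absolute value as long as
\[
\sigma_4^2\le\tfrac{21}{19}\left(\sigma_1^2+9\sigma_2^2+9\sigma_3^2\right).
\]
For $\sigma_1=\sigma_2=\sigma_3=1$ the variance of the leading coefficient changes from $3/2$ to $(3+\sigma_4^2)/16$, and these are equal at the threshold $\sigma_4^2=21$.
\end{example}

\begin{example}\label{exinside}\rm
\emph{In Theorem \ref{poly} the matrix $V_0-V_1$ need not be non-negative definite.} Fit a straight line at $h=0,1,2$, add $h_4=3$, and estimate the value at the interior point $z=1$. The weights of the observations change from $(1,1,1)/3$ to $(4,3,2,1)/10$. With error variances $(2,1,1,1)$ the variance rises from $4/9$ to $23/50$. This is an instance of the failure described in Theorem \ref{functionals}.
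\end{example}

\begin{example}\label{exunstable}\rm
\emph{For a single design the VRP is weaker than the stable VRP.} Estimate the slope of a straight line from $(h_1,h_2,h_3)=(1,0,2)$. The third observation lowers the variance from $\sigma_1^2+\sigma_2^2$ to $(\sigma_2^2+\sigma_3^2)/4$, so the VRP holds. By Theorem \ref{order} it is not stable, and one repetition already destroys it. With $h_4=2$ the weights become $(-1,-5,3,3)/11$. For error variances $(20,1,1,1)$ the fourth observation raises the variance from $1/2$ to $63/121$. Thus the necessity in Theorems \ref{char}, \ref{minors} and \ref{order} depends on allowing replications.
\end{example}

\begin{example}\label{exsat}\rm
\emph{Without general position, the stable VRP does not force the sign condition of Theorem \ref{minors}.} Suppose that $x_1,\ldots,x_{n+1}$ take only $k$ distinct values, in any order. Every basis then contains a copy of $a$, so only one ratio is defined, and it is the same for all bases. Hence every $c$ has the stable VRP. This includes the alternating two-point designs of \citet{KJ}. Now let $k=2$ and let the design vectors be $e_1,e_2,e_1,e_2$. The minors on the pairs of rows $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$ have product $-1$, whatever signs are given to the rows. So they cannot all be given the same sign.
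\end{example}

\appendix
\section{Auxiliary results}\label{app}

The rank-one updating formula, see \citet{Pl}, gives for $s\ge0$
\begin{equation}\label{update}
(G+saa\tp)^{-1}c=G^{-1}\Bigl(c-\frac{s\,b(c)}{1+sd}\,a\Bigr)
=G^{-1}\Bigl(c-\frac{b(c)}d\,a\Bigr)+\frac{b(c)}{d(1+sd)}\,G^{-1}a .
\end{equation}

\begin{proofof}{Proposition \ref{decomp}}
Write $b,p$ for $b(c),p(c)$, write $\tilde b,\tilde p$ for $b(\tilde c),p(\tilde c)$, and let $q=1+d$. By \eqref{update} with $s=0$ and $s=1$,
\begin{equation}\label{weights}
c\tp\hat\beta_0=\sum_{j=1}^n\Bigl(p_j+\frac bd\,g_j\Bigr)Y_j,\qquad
c\tp\hat\beta_1=\sum_{j=1}^n\Bigl(p_j+\frac b{dq}\,g_j\Bigr)Y_j+\frac bq\,Y_{n+1},
\end{equation}
and likewise for $\tilde c$. Since $1/d-1/(dq)=1/q$ and $1/d^2-1/(dq)^2=(2+d)/(dq^2)$,
\[
c\tp(V_0-V_1)\tilde c=\frac{(2+d)\bar\sigma^2-\sigma_{n+1}^2}{q^2}\,b\tilde b
+\frac1q\sum_{j=1}^n\sigma_j^2\,g_j\bigl(b\tilde p_j+\tilde bp_j\bigr).
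\]
Summation by parts, with $\Gamma_n(c)=\Gamma_n(\tilde c)=0$, turns this into \eqref{dec}.
\end{proofof}

The proof of Lemma \ref{key} uses the following theorem of \citet{Ro}. Say that $v$ \emph{conforms} to $y$ if $v_jy_j>0$ whenever $v_j\ne0$. Then \emph{every non-zero vector $y$ of a subspace $L\subset\RR^E$ is a sum of elementary vectors of $L$ that conform to $y$}.

The plan is to find one coordinate with a favourable sign, remove it in two ways, and average. It follows the induction by which \citet{FM} proved negative correlation inequalities for balanced matroids. The two ways of removing a coordinate are contraction and deletion, in the form for subspaces used by \citet{Ly}. No result of these two papers is needed.

\begin{proofof}{Lemma \ref{key}}
We use induction on $|E|$. There is nothing to prove if $E$ is empty, so let $E\ne\emptyset$.

\emph{Step 1: choice of a coordinate.} There is $e\in E$ such that
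\begin{equation}\label{good}
e\in E_+\ \text{and}\ y_ez_e\ge0,\qquad\text{or}\qquad e\in E_-\ \text{and}\ y_ez_e\le0 .
\end{equation}
Otherwise $y_jz_j<0$ on $E_+$ and $y_jz_j>0$ on $E_-$. Fix any $i\in E$. By Rockafellar's theorem there are an elementary $v\in L$ conforming to $y$ and an elementary $u\in L^\perp$ conforming to $-z$, with $v_i\ne0$ and $u_i\ne0$. Each product $u_jv_j$ is zero or has the sign of $-y_jz_j$, so $(v,u)$ is a separated pair. But $\langle y,v\rangle>0$ and $\langle z,u\rangle<0$, contrary to the hypothesis.

\emph{Step 2: two reductions.} Take $e$ as in \eqref{good} and put $E'=E-e$. Let $\mathbf 1_e$ be the unit vector at $e$, let $\pi$ be its orthogonal projection on $L$, and put $t=\pi_e=\|\pi\|^2\in[0,1]$. We identify $\RR^{E'}$ with the vectors of $\RR^E$ that vanish at $e$.

Suppose that $t>0$, and set
\[
L'=\{v\in L:v_e=0\},\qquad y'=y-\frac{y_e}t\,\pi,\qquad z'=z-\frac{z_e}t\,\pi .
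\]
Let $N'$ be the orthogonal complement of $L'$ in $\RR^{E'}$. Both $y'$ and $z'$ vanish at $e$, and $y'\in L'$. For $v\in L'$ we have $\langle\pi,v\rangle=v_e=0$. Hence $z'\in N'$, and $\langle y',v\rangle=\langle y,v\rangle$ for $v\in L'$.

Dropping the coordinate $e$ maps $L^\perp$ into $N'$. This map is injective because $\mathbf 1_e\notin L^\perp$. It is onto because $\dim L'=\dim L-1$, so that $\dim N'=\dim L^\perp$. Let $(v,u')$ be a separated pair for $L'\subset\RR^{E'}$, and let $u\in L^\perp$ be the preimage of $u'$. Clearly $v$ is elementary in $L$. A vector of $L^\perp$ supported within the support of $u$ is mapped to a multiple of $u'$, and so is a multiple of $u$. Thus $u$ is elementary in $L^\perp$. Since $v_e=0$, the pair $(v,u)$ is separated for $L$. Moreover $\langle z',u'\rangle=\langle z',u\rangle=\langle z,u\rangle$, because $z'_e=0$ and $\pi\in L$. Therefore
\[
\langle y',v\rangle\langle z',u'\rangle=\langle y,v\rangle\langle z,u\rangle\ge0 .
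\]
The induction hypothesis applies to $L',y',z'$. Together with $\langle y',z'\rangle=0$ it gives
\begin{equation}\label{reduced}
\sum_{j\in E_+\cap E'}y_j'z_j'\ \ge\ 0\ \ge\sum_{j\in E_-\cap E'}y_j'z_j' .
\end{equation}

The lemma is symmetric under the interchange of $(L,y)$ and $(L^\perp,z)$, and the projection of $\mathbf 1_e$ on $L^\perp$ is $\mathbf 1_e-\pi$. So if $t<1$, the inequalities \eqref{reduced} also hold for
\[
y_j''=y_j+\frac{y_e}{1-t}\,\pi_j,\qquad z_j''=z_j+\frac{z_e}{1-t}\,\pi_j,\qquad j\in E' .
\]

\emph{Step 3: averaging.} If $0<t<1$, then for $j\in E'$
\[
t\,y_j'z_j'+(1-t)\,y_j''z_j''=y_jz_j+\gamma_j\,y_ez_e,\qquad\gamma_j=\frac{\pi_j^2}{t(1-t)} .
\]
If $t\in\{0,1\}$, then $\sum_{j\in E'}\pi_j^2=t-t^2=0$. The one available reduction then leaves $y_j$ and $z_j$ unchanged for $j\in E'$, and we put $\gamma_j=0$. In all cases $\gamma_j\ge0$ and
\[
\sum_{j\in E_+\cap E'}(y_jz_j+\gamma_j\,y_ez_e)\ \ge\ 0\ \ge\sum_{j\in E_-\cap E'}(y_jz_j+\gamma_j\,y_ez_e).
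\]
If $e\in E_-$, then $y_ez_e\le0$, and the first inequality gives $\sum_{j\in E_+}y_jz_j\ge0$. If $e\in E_+$, then $y_ez_e\ge0$, and the second gives $\sum_{j\in E_-}y_jz_j\le0$. This is the same conclusion, since $\langle y,z\rangle=0$.
\end{proofof}

\end{document}
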